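# Thompson Sampling with Mixtures of Log-Concave Priors for Sparse Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-and-slab priors for sparse linear contextual bandits have one log-concave component for every possible support. We ask how many components Thompson sampling needs. For an $s$-sparse parameter in $\mathbb R^d$ and $1\le M\le(d/s)^s$, we show that the best worst-case regret attainable with $M$ log-concave components is
$$(sd)^{1/4}\,M^{-1/(4s)}\sqrt T,$$
up to powers of $\log(ed/s)$, whenever this expression is at most $T$. The lower bound allows arbitrary round-dependent components and any data-driven choice among them. For $s=d^{o(1)}$, it implies that matching the spike-and-slab guarantee requires $\binom ds^{1-o(1)}$ components.

For one component, two Gaussian arms and a parameter of unit norm, we also find the exact order of the regret. It is $\sqrt{sdL}$, where $L=\log(eT/\sqrt{sd})$, whenever $L\le s\le d/L$. It is attained by an inconsistent posterior that concentrates at half the true parameter.

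## 1 Introduction

In a linear contextual bandit, a learner repeatedly sees a feature vector for each arm, plays one arm, and receives a noisy linear function of its features. In applications such as treatment assignment, the number $d$ of features can exceed the horizon $T$, while only $s$ of them matter. If the contexts are sufficiently diverse, Lasso-based policies have regret that is polylogarithmic in $d$ (Bastani and Bayati, 2020; Li et al., 2021; Lee et al., 2025).

Thompson sampling (TS) instead plays greedily for a draw from a posterior distribution. Chakraborty, Roy and Tewari (2022) gave a guarantee of the same kind for TS with the prior of Castillo et al. (2015), which picks a support and places Laplace variables on it. Given the support, the posterior is log-concave and can be sampled efficiently. The obstacle is the number of supports, and their experiments therefore use a variational approximation. Those experiments also include the Bayesian Lasso (Park and Casella, 2008), which is log-concave once its scale is fixed. It performs much worse.

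These priors lie at opposite ends of a range, which suggests a question: *what is the smallest regret that TS can attain when its prior is a mixture of $M$ log-concave distributions?* The components need not be product measures or live on coordinate subspaces, so a few well-shaped ones might conceivably replace all the supports. The answer is governed by
$$D_M:=\sqrt{sd}\;M^{-1/(2s)}.$$
Our contributions are as follows.

1. We construct an $M$-component prior under which TS has regret $O(\sqrt{(D_M+\log M)T})$, with faster rates under a margin condition.
2. We prove a lower bound that matches this up to powers of $\log(ed/s)$, and up to constants when $\log M=O(s)$. Actions depend only on the direction of the posterior draw, so the proof rests on a scale-free bound for the log-concave mass of cones around sparse vectors.
3. For $M=1$ and a strong signal, we show that the optimal regret is smaller than the sum of the per-round minimax regrets. The optimal prior exploits the fact that the learner need not estimate the parameter.

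Section 2 sets up the model, Section 3 states the results, and Section 4 discusses computation. All proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[d]=\{1,\dots,d\}$. A subscript $J\subseteq[d]$ restricts a vector, or the columns of a matrix, to $J$. We put $\cos(z,z')=\langle z,z'\rangle/(\|z\|\|z'\|)$, with value $0$ if either vector vanishes. The law $\mathsf{Lap}(\lambda)$ has density $(\lambda/2)e^{-\lambda|u|}$. A probability measure $\mu$ is log-concave if $\mu(\tau A+(1-\tau)B)\ge\mu(A)^\tau\mu(B)^{1-\tau}$ for all compact $A,B$ and $\tau\in(0,1)$. Constants $C$, and those hidden in $\lesssim$, depend only on the quantities $K,\vartheta,\xi$ below.

## 2 Problem Formulation

In round $t$ the learner sees contexts $x_1(t),\dots,x_K(t)\in\mathbb R^d$. These tuples are i.i.d. over rounds. The learner plays $a_t\in[K]$ and observes
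$$r(t)=x_{a_t}(t)^\top\beta^*+\epsilon(t).$$
The regret is $R(T)=\sum_{t\le T}\{\max_i x_i(t)^\top\beta^*-x_{a_t}(t)^\top\beta^*\}$. The rows of $X_t\in\mathbb R^{t\times d}$ are the first $t$ chosen contexts, and $\mathbf r_t$ is the vector of their rewards.

### 2.1 Assumptions

**Assumption 1 (Contexts).** For every arm $i$, unit vector $u$ and $h,v\ge0$:

- (a) $\mathbb P(|u^\top x_i|\ge v)\le2e^{-v^2/\vartheta^2}$;
- (b) $\mathbb P(|u^\top x_i|\le h)\le\xi h$.

Part (b) holds when the projections have uniformly bounded densities. Chakraborty et al. state anti-concentration for sparse $u$, with a bound equivalent to $\xi h^2$. We use $\xi h$ because the average of this probability over a circle of directions is always at least of order $h$ as $h\to0$.

**Assumption 2 (Parameter).**

- (a) $\|\beta^*\|_0\le s$ and $\|\beta^*\|\le1$.
- (b) Let $\Gamma$ be the gap between the two largest values of $x_i^\top\beta^*$. For some $\omega\in[0,1]$ and $\Delta_*>0$, and all $i,u,h,v$ as above,
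$$\mathbb P(\Gamma\le h,\ |u^\top x_i|\ge v)\le2(h/\Delta_*)^\omega e^{-v^2/\vartheta^2}.$$

Part (b) asks that the usual margin condition and the tail bound hold jointly. For $\omega=0$ it adds nothing to Assumption 1.

**Assumption 3 (Noise).** The variables $\epsilon(t)$ are independent of one another, of the contexts and of the learner's randomization. They satisfy $\mathbb Ee^{a\epsilon(t)}\le e^{a^2/2}$ for all $a\in\mathbb R$.

The *Gaussian bandit* has $K=2$, independent $\mathsf N(0,I_d)$ contexts and $\mathsf N(0,1)$ noise. It satisfies Assumption 1 with $\vartheta=\sqrt2$ and $\xi=1$. By fact (F5) of Appendix E, it satisfies Assumption 2(b) with $\omega=1$ and $\Delta_*=\|\beta^*\|$.

### 2.2 Thompson Sampling and Prior

The posterior of a prior $\Pi$ is proportional to $\exp(-\|\mathbf r_t-X_t\beta\|^2/2)\,\Pi(d\beta)$.

**Definition 1.** An *$M$-component sampler* fixes in advance, for each $t\ge0$, at most $M$ log-concave priors. After round $t$ it selects one of them by any randomized rule based on the history, and draws $\tilde\beta_{t+1}$ from its posterior. It then observes the new contexts and plays a uniformly chosen maximizer of $x_i(t+1)^\top\tilde\beta_{t+1}$.

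Exact TS with a mixture prior selects each component with its posterior probability. The definition also covers empirical Bayes and cross-validation over $M$ candidate priors. The priors may depend on $d$, $s$, $T$ and the context distribution.

**The covering prior.** Let $1\le M\le(d/s)^s$, so that $D_M\ge s$. Put $q=\max\{1,\lfloor M^{1/s}/e\rfloor\}$ and partition $[d]$ into $qs$ cells of size at most $\lceil d/(qs)\rceil$. Let $\mathcal G$ consist of all unions of $s$ cells. Every set of $s$ coordinates lies in a member of $\mathcal G$, and
$$|\mathcal G|=\binom{qs}{s}\le M,\qquad |G|\le d/q+s\le7dM^{-1/s}\quad(G\in\mathcal G).\tag{1}$$
The prior $\Pi_t$ picks $G\in\mathcal G$ uniformly and sets $\beta_{G^c}=0$. It draws the coordinates in $G$ independently from $\mathsf{Lap}(\lambda_t)$, where $\lambda_t^2=tD_M/s$.

## 3 Main Results

Throughout, $1\le M\le(d/s)^s$, and we put
$$\bar D=D_M+\log M,\qquad\Lambda=1+s^{-1}\log M\le\log(ed/s).$$
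Note that $\bar D\le\Lambda D_M$.

### 3.1 Posterior contraction

**Theorem 1.** *Let Assumptions 1, 2(a) and 3 hold, and let the first $t\ge1$ rounds be played by any policy. A draw $\tilde\beta$ from the posterior of the covering prior $\Pi_t$ satisfies, for all $y\ge1$,*
$$\mathbb P\left(\min\{1,\|\tilde\beta-\beta^*\|^2\}>Cy\bar D/t\right)\le Ce^{-y}.$$

### 3.2 Algorithm and regret bound

> **Algorithm 1.** Set $\tilde\beta_1=0$. For $t=1,2,\dots$:
> 1. Play a uniformly chosen $a_t\in\arg\max_i x_i(t)^\top\tilde\beta_t$ and observe $r(t)$.
> 2. Draw $\tilde\beta_{t+1}$ from the posterior of the covering prior $\Pi_t$.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$\mathbb ER(T)\lesssim\begin{cases}(1-\omega)^{-1}\Delta_*^{-\omega}\,\bar D^{\frac{1+\omega}2}\,T^{\frac{1-\omega}2},&\omega\in[0,1),\\[2pt] \Delta_*^{-1}\,\bar D\log(e+T/\bar D),&\omega=1.\end{cases}$$

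### 3.3 Lower bound

Our main result shows that no other choice of components does substantially better.

**Theorem 3.** *Let $d\ge2s$ and $\gamma\in(0,1]$. For every $M$-component sampler in the Gaussian bandit, there is an $s$-sparse $\beta^*$ with $\|\beta^*\|=\gamma$ such that*
$$\mathbb ER(T)\gtrsim\frac1\Lambda\min\left\{\gamma T,\ \frac{D_M}{\Lambda^{3/2}\gamma}\right\}.$$

Let $\mathcal R_M(T)$ be the infimum over $M$-component samplers of the worst-case expected regret in the Gaussian bandit under Assumption 2(a). Taking $\gamma^2=\Lambda^{-3/2}D_M/T$ in Theorem 3 and $\omega=0$ in Theorem 2 gives the following.

**Corollary 1.** *If $d\ge2s$ and $T\ge D_M$, then*
$$\Lambda^{-7/4}\sqrt{D_MT}\ \lesssim\ \mathcal R_M(T)\ \lesssim\ \Lambda^{1/2}\sqrt{D_MT}.$$

**Discussion on the above result:** If $s\ge\log d$ and $M$ is polynomial in $d$, then $\Lambda=O(1)$ and $D_M\asymp\sqrt{sd}$. Polynomially many components then improve on a single one by at most a constant factor. If $s=d^{o(1)}$ and $M=d^{\theta s}$ with $\theta\in[0,1)$, the optimal regret is $d^{(1-\theta)/4+o(1)}\sqrt T$.

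Theorem 3 also matches the case $\omega=1$ of Theorem 2, up to logarithms, once $T\ge D_M/\gamma^2$. In that regime Chakraborty et al. state a bound of order $s^2\log d\log T$. Take $\gamma=1$, $T=d$ and $s=d^{o(1)}$. Any sampler meeting their bound must have $D_M=d^{o(1)}$, and hence
$$M\ge\binom ds^{1-o(1)}.$$
Thus essentially one component per support is necessary.

**Sketch of the proof of Theorem 3.** There are three parts.

- (i) A log-concave measure gives mass about $e^{-D_M}$ or less, up to powers of $\Lambda$ in the exponent, to the narrow cone around a random sparse sign vector. This fails with probability at most $1/(4M)$, which permits a union bound over the components.
- (ii) Adding a weak signal to the responses cannot make such a small posterior probability large.
- (iii) With two Gaussian arms, adaptive data collection does not change the law of the component posteriors. Parts (i) and (ii) then show that the draw is misaligned with $\beta^*$.

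### 3.4 One component and a strong signal

For $M=1$ and $\|\beta^*\|=1$ in the Gaussian bandit, Theorem 2 gives regret $O(\sqrt{sd}\,L)$, where $L=\log(eT/\sqrt{sd})$. This comes from summing the per-round rate $\sqrt{sd}/t$. For $2\le s\le d/4$, that rate cannot be improved in any single round $t\ge\sqrt{sd}$, by the argument of Appendix D.1 with one block. Nevertheless, the sum can be improved.

**Theorem 4.** *Let $2\le s\le d/4$ and $T\ge\sqrt{sd}$. In the Gaussian bandit,*
$$\sqrt{sd\min\{L,s\}}\ \lesssim\ \inf_{\text{1-component samplers}}\ \sup_{\|\beta^*\|_0\le s,\ \|\beta^*\|=1}\mathbb ER(T)\ \lesssim\ \sqrt{sdL}+sL.$$
*In particular, the optimal regret is $\Theta(\sqrt{sdL})$ when $L\le s\le d/L$. The upper bound is attained by taking $\tilde\beta_1=0$ and, for $t\ge1$, the prior with density proportional to $\exp\{-\sum_j\psi_t(\beta_j)\}$, where*
$$\psi_t(u)=\int_0^{|u|}\max\{\lambda_t+tw/2,\ tw\}\,dw,\qquad\lambda_t^2=t\sqrt{dL/s}.\tag{2}$$

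**Discussion on the above result:** Intuitively, a Laplace prior subtracts a common amount from all large coordinates, which rotates the draw. The prior (2) halves them instead, which preserves their direction. A coordinate then causes bias only until it is discovered, so it cannot be costly at every time scale. The resulting posterior concentrates at $\beta^*/2$. This is a concrete instance of the closing remark of Chakraborty et al. that low regret should not require estimating $\beta^*$.

### 3.5 Comparison with existing literature

The closest lower bounds concern estimation under particular priors in the normal means model. Castillo et al. (2015, Theorem 7) show that the Laplace posterior with the usual Lasso scale contracts too slowly. Bhattacharya et al. (2016) prove suboptimality for the hierarchical Bayesian Lasso, by showing that it gives mass at most $e^{-c\sqrt d}$ to small balls around certain 1-sparse signals. Lemma A.1 extends this kind of estimate to cones, arbitrary sparsity and arbitrary log-concave measures, with a failure probability small enough to handle mixtures. Estimation lower bounds do not by themselves imply regret lower bounds, as Theorem 4 illustrates. We know of no earlier trade-off between performance and the number of log-concave components.

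Hamidi and Bayati (2020) and T. Zhang (2022) give examples in which TS fails by exploring too little. The mechanism here is different: by Lemma A.3, the sampler receives the equivalent of an i.i.d. Gaussian design.

Several ingredients come from earlier work. The direct analysis of a Laplace posterior ratio follows Castillo et al. (2015). Bounding the chosen context by a minimum over arms follows Chakraborty et al. (2022). The successive random tilts in Lemma A.1 are inspired by stochastic localization (Eldan, 2013). Lemma A.3 uses a familiar symmetry of skew-normal laws (Azzalini, 1985). The penalty (2) is a ridge term plus the minimax concave penalty of C.-H. Zhang (2010), or equivalently a ridge term plus the reverse Huber penalty of Owen (2007).

## 4 Computation

One round of Algorithm 1 requires at most $M$ integrals of log-concave functions and one draw from a log-concave density. Both tasks have polynomial-time approximation algorithms (Lovász and Vempala, 2006). By coupling, a total variation error of $T^{-2}$ per round changes the expected regret by $O(1)$. Already for $M=1$, the regret is $o(T)$ when $\sqrt{sd}\ll T$, which includes horizons far below $d$.

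Theorem 3 restricts the form of the prior and is not a computational lower bound. Some very large mixtures can be sampled without enumerating their components (Kumar et al., 2026). The theorem also concerns the untempered likelihood. At sufficiently low temperature, the Laplace pseudo-posterior behaves like the Lasso (Dalalyan et al., 2018).

## 5 Conclusion

With $M$ log-concave components, the effective dimension of sparse TS is $\sqrt{sd}\,M^{-1/(2s)}$, up to logarithmic factors. The combinatorial size of the spike-and-slab prior is therefore essentially unavoidable.

Some questions remain. Our lower bounds use two symmetric arms, whereas with more arms the chosen contexts may carry information that a log-concave prior can exploit. Our priors use an upper bound on the sparsity. Finally, we have not determined the exact power of $\Lambda$ in Corollary 1, or the order in Theorem 4 outside the range $L\le s\le d/L$.

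## References

- Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* 12.
- Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Oper. Res.* 68.
- Bhattacharya, A., Dunson, D., Pati, D. and Pillai, N. (2016). Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.
- Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.
- Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.
- Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.
- Chakraborty, S., Roy, S. and Tewari, A. (2022). Thompson sampling for high-dimensional sparse linear contextual bandits. arXiv:2211.05964.
- Dalalyan, A., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. *Ann. Statist.* 46.
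- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- Hamidi, N. and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
- Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.
- Lee, H., Hwang, T. and Oh, M. (2025). Lasso bandit with compatibility condition on optimal arm. *ICLR*.
- Li, K., Yang, Y. and Narisetty, N. (2021). Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. *Electron. J. Stat.* 15.
- Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
- Owen, A. (2007). A robust hybrid of lasso and ridge regression. *Contemp. Math.* 443.
- Park, T. and Casella, G. (2008). The Bayesian Lasso. *J. Amer. Statist. Assoc.* 103.
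- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.
- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.
- Zhang, T. (2022). Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.* 4.

## Appendix A: Proof of Theorem 3

Facts (F1)–(F5) are stated in Appendix E. In this appendix $n\ge2k\ge2$, and $\zeta$ is uniform among the vectors in $\{-1,0,1\}^n$ with exactly $k$ nonzero entries. With $c_0$ from (F2), put
$$\Lambda_k=1+\frac{\log M}{k},\qquad\alpha=(8\Lambda_k)^{-1/2},\qquad N=\frac{c_0\alpha^3}{240}\sqrt{kn}\,M^{-1/(2k)},$$
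and define the cone
$$\mathcal C(\zeta)=\left\{z\ne0:\ \left\|\frac z{\|z\|}-\frac\zeta{\sqrt k}\right\|<\alpha\right\}.$$

### A.1 Proof of part (i)

**Lemma A.1.** *Let $\mu$ be log-concave on $\mathbb R^n$ and suppose $N\ge k$. With probability at least $1-1/(4M)$ over $\zeta$, we have $\mu(\mathcal C(\zeta))\le2e^{-N}$.*

*Proof.* If $\mu(\{0\})>0$, then $\mu=\delta_0$ by (F1) and the claim is trivial. Otherwise, since the cone is scale invariant, we may rescale $\mu$ so that
$$\mu(\|z\|<1)\le e^{-N}\le\mu(\|z\|\le1).\tag{3}$$
Put $\rho=8/\alpha$, and let $\mu_0$ be $\mu$ conditioned on $\{\|z\|\le\rho\}$. Set
$$p=M^{-1/k}/200,\qquad\sigma^2=2\rho^2/(pn),\qquad a=c_0/\sigma.$$
These choices give $2a\alpha^2\sqrt k=3N$.

**Successive tilts.** Reveal the support of $\zeta$ in a uniformly random order $j_1,\dots,j_k$, together with the signs. Start from $v_0=0$. Given $v_{i-1}$, let $\mu_{i-1}$ be the probability measure proportional to $e^{a\langle v_{i-1},z\rangle}\mu_0(dz)$. It is log-concave.

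Call step $i$ *good* if $\int z_{j_i}^2\,d\mu_{i-1}\le\sigma^2$, and *bad* otherwise. Put $v_i=v_{i-1}+\zeta_{j_i}e_{j_i}$ after a good step and $v_i=v_{i-1}$ after a bad one.

A good step multiplies $\int e^{a\langle v_{i-1},z\rangle}d\mu_0$ by at most $\int e^{a|z_{j_i}|}d\mu_{i-1}$, which is at most $2$ by (F2). Hence $v=v_k$ satisfies
$$\int e^{a\langle v,z\rangle}\,d\mu_0\le2^k.\tag{4}$$

Each $\mu_{i-1}$ lives in the ball of radius $\rho$, so at most $\rho^2/\sigma^2=pn/2$ coordinates have second moment above $\sigma^2$. The index $j_i$ is uniform on at least $n/2$ unused coordinates. Each step is therefore bad with conditional probability at most $p$.

Since $4\alpha^2=1/(2\Lambda_k)$, a union bound over the set of bad steps gives
$$\mathbb P(\text{fewer than }4\alpha^2k\text{ good steps})\le\left(2p^{1-1/(2\Lambda_k)}\right)^k\le\left(2\sqrt{e/200}\,M^{-1/k}\right)^k\le\frac1{4M}.$$
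Here we used $\Lambda_k\ge1$ and $M^{1/(2k\Lambda_k)}\le\sqrt e$. From now on, assume there are at least $4\alpha^2k$ good steps, so that $\|v\|\ge2\alpha\sqrt k$.

**A cap of small mass.** Let $w=v/\|v\|$ and $\mathcal K=\{z:\|z\|\le\rho,\ \langle z,w\rangle\ge\alpha\}$. By (4), Markov's inequality and $N\ge k$,
$$\mu(\mathcal K)\le\mu_0(\mathcal K)\le2^ke^{-2a\alpha^2\sqrt k}\le e^{-2N}.\tag{5}$$
Moreover, $\langle\zeta/\sqrt k,w\rangle=\|v\|/\sqrt k\ge2\alpha$. So every $z\in\mathcal C(\zeta)$ satisfies $\langle z,w\rangle\ge\alpha\|z\|$. In particular, the part of the cone with $1\le\|z\|\le\rho$ lies in $\mathcal K$.

**Larger scales.** For integers $m\ge0$, let $A_m=\mathcal C(\zeta)\cap\{2^m\rho<\|z\|\le2^{m+1}\rho\}$ and $\tau=2^{-m-2}$. Take $z\in A_m$ and $\|z'\|\le1$. The point $\tau z+(1-\tau)z'$ has norm at most $\rho/2+1\le\rho$. Its inner product with $w$ is at least $\alpha\rho/4-1=1$. It therefore lies in $\mathcal K$.

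Log-concavity, (3) and (5) now give $\mu(A_m)^\tau e^{-N}\le e^{-2N}$. Summing over all scales,
$$\mu(\mathcal C(\zeta))\le e^{-N}+e^{-2N}+\sum_{m\ge0}e^{-2^{m+2}N}\le2e^{-N}.\qquad\blacksquare$$

### A.2 Proof of part (ii)

**Lemma A.2.** *Fix a design $X$ and a log-concave prior $\Pi$, and let $\mu_{\mathbf r}$ be the posterior for responses $\mathbf r$. For all $\mathbf r,h$ and Borel sets $A$,*
$$\mu_{\mathbf r+h}(A)\le e^{\|h\|^2/2}\,\mu_{\mathbf r}(A)^{1/2}.$$

*Proof.* Let $\Psi(\mathbf r)=\log\int\exp(\mathbf r^\top X\beta-\|X\beta\|^2/2)\,d\Pi$. Up to a constant, $\Psi(\mathbf r)-\|\mathbf r\|^2/2$ is the log-density of $X\beta$ plus standard Gaussian noise, where $\beta\sim\Pi$. It is concave by (F1). Hence
$$\int\left(\frac{d\mu_{\mathbf r+h}}{d\mu_{\mathbf r}}\right)^2d\mu_{\mathbf r}=e^{\Psi(\mathbf r+2h)-2\Psi(\mathbf r+h)+\Psi(\mathbf r)}\le e^{\|h\|^2}.$$
The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

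### A.3 Proof of part (iii)

**Lemma A.3.** *Run any $M$-component sampler in the Gaussian bandit, with any $\beta^*$.*

*(a) Multiply each pair $(x_{a_\tau}(\tau),\epsilon(\tau))$, and hence its reward, by an independent uniform sign. This leaves all posteriors unchanged, and the resulting pairs are i.i.d. $\mathsf N(0,I_{d+1})$.*

*(b) Given $\tilde\beta_t$, the expected regret of round $t$ is $\pi^{-1/2}\|\beta^*\|\{1-\cos(\tilde\beta_t,\beta^*)\}$.*

*Proof.* (a) The squared residuals do not change, so neither do the posteriors. Condition on the history, the earlier signs and $\tilde\beta_\tau$. Negating both new contexts preserves their law and exchanges the probabilities of playing the two arms. For every bounded even function $f$, it follows that
$$\mathbb Ef(x_{a_\tau})=\tfrac12\mathbb E\{f(x_1)+f(x_2)\}.$$
The randomly signed context is therefore conditionally $\mathsf N(0,I_d)$. The signed noise is $\mathsf N(0,1)$ and independent of it.

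(b) Let $Z=x_1-x_2\sim\mathsf N(0,2I_d)$. The expected regret is $\frac12\mathbb E\{|Z^\top\beta^*|-\operatorname{sign}(Z^\top\tilde\beta_t)Z^\top\beta^*\}$. Decomposing $\beta^*$ along and orthogonally to $\tilde\beta_t$ gives the formula. $\blacksquare$

**Proposition A.4.** *Fix $J\subseteq[d]$ with $|J|=n$, a vector $b$ with $b_J=0$, and $\gamma>0$. Place $\zeta$ on $J$ and let $\beta^*=b+\gamma\zeta/\sqrt k$. If $t\gamma^2\le N/40$, every $M$-component sampler in the Gaussian bandit satisfies*
$$\mathbb E\left\{1-\cos\big((\tilde\beta_{t+1})_J,\zeta\big)\right\}\ge\frac1{32\Lambda_k}.$$

*Proof.* Let $(X,\epsilon)$ be the signed data of Lemma A.3(a) from the first $t$ rounds. Its law does not depend on $\beta^*$, so it is independent of $\zeta$. The signed responses are $Xb+\epsilon+h$, where $h=\gamma X\zeta/\sqrt k$ and $\mathbb E\|h\|^2=t\gamma^2$.

**Case 1: $N\ge10k$.** Consider the posteriors of the components for responses $Xb+\epsilon$, projected onto $J$. They are log-concave and independent of $\zeta$. By Lemma A.1, with probability at least $3/4$ they all give $\mathcal C(\zeta)$ mass at most $2e^{-N}$. Also, $\|h\|^2\le N/2$ with probability at least $19/20$.

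On these two events, Lemma A.2 shows that every actual component posterior gives $\{\beta_J\in\mathcal C(\zeta)\}$ mass at most $\sqrt2e^{-N/4}\le1/8$. Whichever component is selected,
$$\mathbb P\big((\tilde\beta_{t+1})_J\in\mathcal C(\zeta)\big)\le\tfrac14+\tfrac1{20}+\tfrac18<\tfrac12.$$
Outside the cone, $1-\cos\ge\alpha^2/2=1/(16\Lambda_k)$.

**Case 2: $N<10k$.** We use an information bound as in Russo and Zou (2016). The mutual information $\mathcal I$ between $\zeta$ and $\tilde\beta_{t+1}$ is at most the average KL divergence of the history under $\beta^*$ from the history under $b$. By the chain rule, this average equals $\mathbb E\|h\|^2/2\le k/8$.

For fixed $u$ with $\|u\|\le1$, we have $\mathbb Ee^{\theta\langle u,\zeta\rangle}\le e^{\theta^2/2}$. Thus (F3) gives
$$\theta\sqrt k\;\mathbb E\cos\big((\tilde\beta_{t+1})_J,\zeta\big)\le\mathcal I+\theta^2/2.$$
Taking $\theta=\sqrt k/2$ shows that the expected cosine is at most $1/2$. $\blacksquare$

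**Main lower bound.** Apply Proposition A.4 with $J=[d]$, $k=s$ and $b=0$, so that $N\asymp\Lambda^{-3/2}D_M$. At least $\min\{T,N/(40\gamma^2)\}$ values of $t\in\{0,\dots,T-1\}$ satisfy its hypothesis. By Lemma A.3(b), each contributes regret at least $\gamma/(32\sqrt\pi\Lambda)$ on average over $\zeta$. Some value of $\zeta$ attains at least the average total regret. $\blacksquare$

## Appendix B: Proof of Theorem 2

Condition on $\tilde\beta_{t+1}$, which is independent of the contexts of round $t+1$. Put $\delta=\tilde\beta_{t+1}-\beta^*$ and $\varepsilon=\min\{1,\|\delta\|\}$.

The regret of the round is at most $2\max_i|x_i^\top\delta|$, and also at most $2\max_i|x_i^\top\beta^*|$. It is therefore at most $W=2\varepsilon\max_i|u^\top x_i|$ for a unit vector $u$ determined by $\delta$ and $\beta^*$. Whenever the regret is positive, it is at least $\Gamma$. By Assumption 2(b), its conditional mean is at most
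$$\mathbb E[W\mathbf 1\{\Gamma\le W\}]\le\sum_{j\ge0}2\varepsilon(j+1)\,\mathbb P\left(\Gamma\le2\varepsilon(j+1),\ \max_i|u^\top x_i|\ge j\right)\lesssim\frac{\varepsilon^{1+\omega}}{\Delta_*^\omega}.$$
Integrating the tail bound of Theorem 1 gives $\mathbb E\varepsilon^{1+\omega}\lesssim\min\{1,\bar D/t\}^{(1+\omega)/2}$ for $t\ge1$. For $t=0$ we use $\varepsilon\le1$. Summing over $t<T$ proves the theorem. $\blacksquare$

## Appendix C: Posterior contraction result

We prove Theorem 1. Put $B=y\bar D$. We may assume $B\le t$, since otherwise the event in the theorem is empty for $C\ge1$.

Write $X=X_t$, $\lambda=\lambda_t$ and $D=D_M$. Let $\epsilon$ be the noise vector and $g=X^\top\epsilon$. Let $S$ be the support of $\beta^*$, and fix $G_*\in\mathcal G$ containing $S$. With $n=7dM^{-1/s}$, the size bound in (1), we have
$$s\lambda^2=tD,\qquad tn=7\lambda^2D,\qquad n/s=7(D/s)^2,\qquad\lambda^2\ge t.\tag{6}$$

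**Controlling the noise.** Assumption 3 implies $\mathbb Ee^{\epsilon(\tau)^2/4}\le\sqrt2$, so $\mathbb P(\|\epsilon\|^2>6t)\le e^{-t}$.

Fix $u\in\mathbb R^d$. Given the first $\tau-1$ rounds, $Y=u^\top x_{a_\tau}(\tau)$ is independent of $\epsilon(\tau)$ and satisfies $|Y|\le\max_i|u^\top x_i(\tau)|$. Its conditional mean $\bar Y$ is thus $O(\|u\|)$, and $Y-\bar Y$ is sub-Gaussian at scale $O(\|u\|)$. Conditionally,
$$\mathbb E\exp\{\epsilon(\tau)Y-C\|u\|^2\epsilon(\tau)^2\}\le\mathbb Ee^{\epsilon(\tau)\bar Y}\le e^{C\|u\|^2}.$$
Iterating gives $\mathbb E[e^{u^\top g}\mathbf 1\{\|\epsilon\|^2\le6t\}]\le e^{7Ct\|u\|^2}$. For fixed $I\subseteq[d]$, apply a Chernoff bound on a $1/2$-net of the unit sphere of $\mathbb R^I$ with at most $5^{|I|}$ points. After enlarging $C$, we obtain for all $x\ge0$
$$\mathbb P\left(\|g_I\|^2>Ct(|I|+x),\ \|\epsilon\|^2\le6t\right)\le e^{-x}.\tag{7}$$

**A good event.** Let $I_G=\{j\in G:|g_j|>\lambda/4\}$. We claim that, for a constant $C_1$, the following event $\mathcal E$ has probability at least $1-Ce^{-y}$:
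$$\|\epsilon\|^2\le6t,\qquad\|X_{G_*}\|_F^2\le C_1\lambda^2B,\qquad\max_{G\in\mathcal G}\|g_G\|^2\le C_1\lambda^2B,\qquad\max_{G\in\mathcal G}\|g_{S\cup I_G}\|^2\le C_1tB.$$

The first bound was shown above. For the second, each entry of $X$ satisfies $\mathbb Ee^{X_{\tau j}^2/C}\le2$. Convexity gives $\mathbb E\exp\{\|X_{G_*}\|_F^2/(Ctn)\}\le2$, and we apply Markov's inequality and (6). The third follows from (6), (7) with $x=\log M+y$, and a union bound.

For the fourth, note that $\sum_{I\subseteq G}(s/n)^{|I|}\le e^s$. Apply (7) with $x=|I|\log(n/s)+s+\log M+y$. Outside an additional event of probability $e^{-y}$,
$$\|g_I\|^2\le Ct\{|I|\log(en/s)+s+\log M+y\}\qquad\text{for all }I\subseteq G\in\mathcal G.$$
Take $I=I_G$, for which $t|I_G|\le16(s/D)\|g_{I_G}\|^2$. If $D/s$ exceeds a sufficiently large constant, (6) shows that the term involving $|I_G|$ is at most $\|g_{I_G}\|^2/2$. Absorbing it gives $\|g_{I_G}\|^2\lesssim tB$. Otherwise $\lambda^2\lesssim t$, and the third bound gives the same conclusion. Finally, (7) gives $\|g_S\|^2\le Ct(s+y)$ outside another event of probability $e^{-y}$. This proves the claim.

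**Controlling the design.** For a unit vector $u$, the variables $Z_\tau=\min_i|u^\top x_i(\tau)|$ are i.i.d. and satisfy $\mathbb P(Z_\tau\le h)\le K\xi h$. Therefore, for $v>0$,
$$\mathbb Ee^{-v^2Z_\tau^2}\le\min\left\{K\xi/v,\ \tfrac12+\tfrac12e^{-v^2/(2K\xi)^2}\right\}.$$
Under any policy, $\|Xu\|^2\ge\sum_\tau Z_\tau^2$. Put $\rho_1=2K\xi e^{C_1+10}$. Then there is a constant $\kappa>0$ such that every fixed $\delta\in\mathbb R^d$ satisfies
$$\mathbb Ee^{-\|X\delta\|^2/4}\le e^{-(C_1+10)t}\ \text{ if }\|\delta\|>\rho_1,\qquad\mathbb Ee^{-\|X\delta\|^2}\le e^{-\kappa t\|\delta\|^2}\ \text{ if }\|\delta\|\le\rho_1.\tag{8}$$

**The posterior ratio.** Define a nonrandom law $\nu$ for pairs $(G,\delta)$ as follows. The set $G$ is uniform on $\mathcal G$, the coordinates of $\delta_G$ are independent $\mathsf{Lap}(\lambda)$, and $\delta_{G^c}=-\beta^*_{G^c}$. The posterior law of $(G,\beta-\beta^*)$ is proportional to $e^F\nu$, where
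$$F=g^\top\delta-\tfrac12\|X\delta\|^2+\lambda\varphi,\qquad\varphi=\|\beta^*\|_1+\|\delta_G\|_1-\|\beta^*+\delta\|_1.$$
Coordinate $j$ contributes between $0$ and $2\min\{|\beta_j^*|,|\delta_j|\}$ to $\varphi$. By (6),
$$0\le\lambda\varphi\le2\sqrt{tD}\,\min\{1,\|\delta\|\}.\tag{9}$$
Restricting to $G=G_*$ and applying Jensen's inequality gives, on $\mathcal E$,
$$\int e^F\,d\nu\ge M^{-1}\exp(-\|X_{G_*}\|_F^2/\lambda^2)\ge e^{-(C_1+1)B}.\tag{10}$$

**Large errors.** We have $g^\top\delta\le\|\epsilon\|^2+\|X\delta\|^2/4$. With (9), this gives $F\le8t-\|X\delta\|^2/4$ on $\mathcal E$. By (8), (10) and $B\le t$,
$$\mathbb P(\mathcal E,\ \|\tilde\beta-\beta^*\|>\rho_1)\le e^{-t}.$$

**Intermediate errors.** Let $A=\{\rho_0<\|\delta\|\le\rho_1\}$, where $\rho_0^2=C_2B/t$. Let $g'$ be the restriction of $g$ to $G\setminus(S\cup I_G)$. Since $\delta$ is supported on $G\cup S$, on $\mathcal E$ we have $g^\top\delta\le g'^\top\delta+\sqrt{C_1tB}\,\|\delta\|$. Since $\|g'\|_\infty\le\lambda/4$, we also have on $\mathcal E$
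$$\int e^{2g'^\top\delta}\,d\nu\le\max_G\prod_j(1-4g_j'^2/\lambda^2)^{-1}\le e^{6C_1B}.$$
By (9) and Cauchy–Schwarz,
$$\mathbf 1_{\mathcal E}\int_Ae^F\,d\nu\le e^{3C_1B}\left(\int_A\exp\left\{-\|X\delta\|^2+(2\sqrt{C_1}+4)\sqrt{tB}\,\|\delta\|\right\}d\nu\right)^{1/2}.$$
For large $C_2$, the linear term in the exponent is at most $\kappa t\|\delta\|^2/2$ on $A$. By Jensen's inequality, Fubini's theorem and (8), the right side then has mean at most $\exp(3C_1B-\kappa C_2B/4)$.

Combining this with (10) and enlarging $C_2$ gives $\mathbb P(\mathcal E,\ \tilde\beta-\beta^*\in A)\le e^{-B}$. Since $y\le B\le t$, the theorem follows. $\blacksquare$

## Appendix D: Proof of Theorem 4

### D.1 Lower bound

We use one block of coordinates for each time scale. Put $\ell=\min\{\lfloor L\rfloor,s-1\}$ and $k=\lfloor(s-1)/\ell\rfloor$. Choose $\ell$ disjoint $k$-subsets of $\{2,\dots,d\}$ uniformly at random, and give them independent uniform signs. Call the resulting vectors $\zeta_0,\dots,\zeta_{\ell-1}$. For a small universal constant $c>0$, set
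$$\gamma_m^2=\frac{c\,2^m\sqrt{kd}}T,\qquad\beta^*=\Big(1-\sum_{m<\ell}\gamma_m^2\Big)^{1/2}e_1+\sum_{m<\ell}\frac{\gamma_m\zeta_m}{\sqrt k}.$$
Since $2^\ell\le eT/\sqrt{sd}$, we have $\sum_m\gamma_m^2\le ce\le1$. Thus $\beta^*$ is an $s$-sparse unit vector.

Fix $m$ and an integer $t\in[2^{-m-1}T,2^{-m}T)$. Condition on the other blocks, and let $J$ consist of the coordinates in $\{2,\dots,d\}$ that they leave unused. Then $|J|\ge d-s\ge\max\{2k,d/2\}$, and $\zeta_m$ is a uniform $k$-sparse sign vector on $J$. Since $t\gamma_m^2\le c\sqrt{kd}$, Proposition A.4 applies with $M=1$.

Write $\tilde\beta=\tilde\beta_{t+1}$. Restricting to $J$ can only decrease distances, so
$$2\{1-\cos(\tilde\beta,\beta^*)\}\ge\inf_{a\ge0}\|a\tilde\beta_J-\beta_J^*\|^2\ge\tfrac12\gamma_m^2\{1-\cos(\tilde\beta_J,\zeta_m)\}.$$
By Lemma A.3(b), round $t+1$ has expected regret $\gtrsim\gamma_m^2$.

Since $2^{-m-1}T\ge\sqrt{sd}/e\ge1$, there are at least $2^{-m-2}T$ such values of $t$. Summing over $m$, the regret averaged over $\beta^*$ is
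$$\gtrsim\ell\sqrt{kd}\gtrsim\sqrt{sd\min\{L,s\}}.\qquad\blacksquare$$

### D.2 Upper bound

Fix $t\ge1$ and let $\lambda=\lambda_t$ be as in (2). By Lemma A.3(a), we may take $X$ and $\epsilon$ to have independent standard Gaussian entries. Write
$$\psi_t(u)=tu^2/2+p(u),\qquad p(u)=\int_0^{|u|}(\lambda-tw/2)_+\,dw.$$
The function $p(u)+tu^2/4$ is convex, so the prior is log-concave.

Put $b=\beta^*/2$ and $\delta=\beta-b$. Expanding the squares shows that the posterior law $\mu$ of $\delta$ is proportional to $e^F\nu$, where $\nu=\bigotimes_j\nu_j$ and
$$F=g^\top\delta-\tfrac12\|X\delta\|^2,\qquad g=X^\top(\epsilon+Xb)-tb,\qquad\nu_j(du)\propto e^{-tu^2/2-p(b_j+u)}\,du.$$
Each $g_j$ is a sum of $t$ i.i.d. centered variables with bounded fourth moment. Hence $\mathbb Eg_j^2\lesssim t$ and $\mathbb Eg_j^4\lesssim t^2$.

**The reference measure.** The potential $V_j(u)=tu^2/2+p(b_j+u)$ is $(t/2)$-strongly convex. By (F4), the centered log-moment generating function $\chi_j$ of $\nu_j$ satisfies $\chi_j(w)\le w^2/t$.

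Suppose $b_j=0$. Then $\nu_j$ is symmetric, and its density relative to $\mathsf{Lap}(\lambda)$ decreases in $|u|$. So its second moment is at most $2/\lambda^2$, and $\chi_j(w)\le-\log(1-w^2/\lambda^2)$ for $|w|<\lambda$. Treating $|w|\le\lambda/2$ and $|w|>\lambda/2$ separately gives
$$\chi_j(w)\le\frac{4w^2}{3\lambda^2}+\frac{4w^4}{t\lambda^2}.$$

Suppose $b_j\ne0$, and let $u_j$ minimize $V_j$. If $|b_j|\ge2\lambda/t$, then $V_j'(0)=0$ and $u_j=0$. In every case, $V_j(u_j)\le V_j(-b_j)$ gives $|u_j|\le|b_j|$. Integration by parts gives $\int(u-u_j)V_j'(u)\,d\nu_j=1$, so strong convexity yields $\int(u-u_j)^2\,d\nu_j\le2/t$.

Together, these bounds show that
$$\int\|\delta\|^2\,d\nu\lesssim\eta_t,\qquad\mathbb E\sum_j\chi_j(2g_j)\lesssim t\eta_t,\qquad\eta_t:=\frac d{\lambda^2}+\frac st+\sum_jb_j^2\,\mathbf 1\{|b_j|<2\lambda/t\}.\tag{11}$$

**The posterior.** Let $H=\mathrm{KL}(\mu\|\nu)$ and $\bar\delta=\int\delta\,d\nu$. Jensen's inequality and (F3) give
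$$H\le\int F\,d\mu-\int F\,d\nu\le\int g^\top(\delta-\bar\delta)\,d\mu+\frac12\int\|X\delta\|^2\,d\nu\le\frac H2+\frac12\sum_j\chi_j(2g_j)+\frac12\int\|X\delta\|^2\,d\nu.$$
Since $\nu$ is nonrandom and $\mathbb E\|X\delta\|^2=t\|\delta\|^2$, (11) yields $\mathbb EH\lesssim t\eta_t$. By (F4),
$$\mathbb E\int\|\delta\|^2\,d\mu\le2\int\|\delta\|^2\,d\nu+2\,\mathbb EW_2^2(\mu,\nu)\le2\int\|\delta\|^2\,d\nu+\frac8t\,\mathbb EH\lesssim\eta_t.$$

**Main regret bound.** Since $\|b\|=1/2$, we have $1-\cos(b+\delta,\beta^*)\le8\|\delta\|^2$. By Lemma A.3(b), round $t+1$ has expected regret $\lesssim\min\{1,\eta_t\}$.

Put $Q=\sqrt{dL/s}$, so that $\lambda_t^2=Qt$. The indicator for coordinate $j$ in (11) vanishes once $tb_j^2\ge4Q$. Each nonzero coordinate therefore contributes at most $4Q$ through this term over all rounds. Bounding the rounds with $t<\sqrt{sd}$ trivially, we conclude that
$$\mathbb ER(T)\lesssim\sqrt{sd}+(d/Q+s)L+sQ\lesssim\sqrt{sdL}+sL.\qquad\blacksquare$$

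## Appendix E: Technical facts

**(F1)** (Prékopa, 1973; Borell, 1974.) Log-concavity of a probability measure is preserved by linear maps and by reweighting with a log-concave function. A log-concave measure with an atom is a point mass. The convolution of a log-concave measure with a standard Gaussian has a log-concave density. By inner regularity, $\mu(E)\ge\mu(A)^\tau\mu(B)^{1-\tau}$ for log-concave $\mu$ and Borel sets with $\tau A+(1-\tau)B\subseteq E$.

**(F2)** (Borell, 1974.) There is a universal $c_0>0$ such that $\mathbb Ee^{c_0|Y|/\sigma}\le2$ for every real log-concave $Y$ with $\mathbb EY^2\le\sigma^2$.

**(F3)** (Donsker–Varadhan inequality.) For probability measures $\mu,\nu$ and $\mu$-integrable $f$, we have $\int f\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^f\,d\nu$.

**(F4)** (Bobkov and Ledoux, 2000.) Let $\nu$ have density $e^{-V}$ and mean $\bar z$, where $V-\kappa\|\cdot\|^2/2$ is convex for some $\kappa>0$. Then the quadratic Wasserstein distance satisfies $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)/\kappa$ for every $\mu$. Moreover, $\log\int e^{\langle w,z-\bar z\rangle}\,d\nu\le\|w\|^2/(2\kappa)$ for every $w$.

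**(F5)** (Šidák, 1967.) Centered jointly Gaussian variables $U,V$ satisfy $\mathbb P(|U|\le h,\ |V|\ge v)\le\mathbb P(|U|\le h)\,\mathbb P(|V|\ge v)$.
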